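# On the stable form of a closedness theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ujvári [15] gave a regularity condition under which the set $AC+P$ is closed and has the expected recession cone, where $A$ is a matrix, $C$ is a closed convex set and $P$ is a polyhedron. We derive the same conclusion from a strictly weaker condition, which involves only the low-dimensional faces of $C$. If $C$ contains no line, the conclusion then persists under small perturbations of $A$. For pointed semialgebraic cones our condition is also necessary for this stability. When $C$ is an arbitrary closed convex cone, or the sum of such a cone and a compact convex set, we characterize stability by a second condition. In this case we also compute the exact distance from $A$ to the matrices for which the conclusion fails. As an application we find how far the data of a cone-linear program can move before the Farkas theorem breaks down.

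**Keywords:** closedness theorems, stability, faces of convex sets, duality in convex programming

## 1 Introduction

A linear image of a closed convex set can fail to be closed when the kernel of the map contains a recession direction. For example, $X\mapsto(X_{12},X_{22})$ maps the cone of $2\times2$ positive semidefinite matrices onto an open half-plane together with the origin. Compare this with the map

$$X\mapsto (X_{11}-X_{22},\,X_{12},\,X_{33}) \tag{1}$$

on the $3\times 3$ positive semidefinite matrices. Its kernel also touches the cone along a boundary ray. Yet the image is closed, and it stays closed when the map is slightly perturbed. As Theorem 1.2 will show, the difference is that the ray now lies inside a face which is large compared with the target space.

We begin with notation. Convex sets and their faces are nonempty, and cones contain the origin. Vectors carry the Euclidean norm, matrices carry the Frobenius norm, and $E$ is the identity matrix. The dual of a convex cone $K$ is $K^*=\{a: a^Tx\ge0\ (x\in K)\}$. We write $\operatorname{ri}C$, $\operatorname{rec}C$ and $\operatorname{lin}C$ for the relative interior, recession cone and lineality space of $C$. The barrier cone $\operatorname{bar}C$ consists of the vectors $a$ for which $a^Tx$ is bounded below on $C$.

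The basic theory of faces and recession cones is taken from [14], including the following facts.

- If $K$ is a closed convex cone, then $(K\cap a^\perp)^*=\operatorname{cl}(K^*+\mathbb Ra)$.
- If $C$ is closed and convex, $x_j\in C$ and $\tau_j\to\infty$, then every cluster point of $x_j/\tau_j$ lies in $\operatorname{rec}C$. If $C$ contains no line, it has an extreme point.
- A polyhedron is the sum of a polytope and its recession cone. Adding a compact convex set to a closed convex set preserves closedness and the recession cone.
- A polyhedral cone $R$ has finitely many faces. If $G$ is one of them, then $R\cap y^\perp=G$ for all $y\in\operatorname{ri}(R^*\cap G^\perp)$.

Let $C\subseteq\mathbb R^n$ be a closed convex set and let $P\subseteq\mathbb R^m$ be a polyhedron. We call an $m\times n$ matrix $A$ *good* if

$$AC+P\ \text{ is closed, and }\ \operatorname{rec}(AC+P)=A\operatorname{rec}C+\operatorname{rec}P .$$

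We call it *stably good* if all matrices in a neighbourhood of $A$ are good. Our starting point is the main theorem of Ujvári [15], which unifies Theorems 9.1 and 20.3 of [14].

**Theorem 1.1** ([15, Theorem 1.3])**.** *The following statements are equivalent, and they imply that $A$ is good:*

*a) $(A^T\operatorname{bar}P)\cap\operatorname{ri}(\operatorname{bar}C)\ne\emptyset$;*

*b) $A^{-1}(-\operatorname{rec}P)\cap\operatorname{rec}C\subseteq-\operatorname{rec}C$.*

Several other criteria are known for a fixed matrix and $P=\{0\}$. Waksman and Epelman [16] gave a sufficient condition in terms of feasible directions. Auslender [2] gave an exact criterion in terms of sequences, and Liu and Pataki [10] gave one for cones in terms of facial reduction. Pataki [12] proved that if the image $AK$ of a closed convex cone is closed and $a\in\operatorname{ri}(K^*\cap\operatorname{Im}A^T)$, then $\operatorname{Im}A^T$ contains no vector

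$$u\in\operatorname{cl}(K^*+\mathbb Ra)\setminus(K^*+\mathbb Ra). \tag{2}$$

He proved the converse when $K^*$ is a so-called nice cone.

Stability was studied by Borwein and Moors [3, 4] for cones, and by Dinh and Pham [6] for convex sets. They gave sufficient conditions, in which the kernel either avoids the recession cone or meets its relative interior, and they showed that the unstable matrices form a $\sigma$-porous set. For the semidefinite cone, Jiang and Sturmfels [8] described the Zariski closure of the set of projections with nonclosed image and related it to complementary pairs of matrices. We know of no published characterization of stability for general cones.

Our first theorem uses the following notion. For an integer $k$, let $\Sigma_k(C)$ be the set of pairs $(x,a)$ for which there are pairwise distinct faces $F_1,F_2,\dots$ of $C$ of dimension at most $k$, points $x_j\in F_j$ and unit vectors $a_j$ such that

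$$F_j\subseteq\operatorname*{argmin}_{z\in C}a_j^Tz,\qquad \|x_j\|\to\infty,\qquad x_j/\|x_j\|\to x,\qquad a_j\to a .$$

Then $x\in\operatorname{rec}C$ and $a\in(\operatorname{rec}C)^*$ are unit vectors. A diagonal argument shows that $\Sigma_k(C)$ is compact.

**Theorem 1.2.** *Let $C\subseteq\mathbb R^n$ be a closed convex set containing no line, let $P\subseteq\mathbb R^m$ be a polyhedron, and let $R=\operatorname{rec}P$. For an $m\times n$ matrix $A$ consider the statements*

*a) $A^{-1}(-R)\cap\operatorname{rec}C=\{0\}$;*

*b) there are no face $G$ of $R$, unit vector $y\in R^*\cap G^\perp$ and pair $(x,a)\in\Sigma_{m-1-\dim G}(C)$ such that $Ax\in-G$ and $A^Ty\in\mathbb R_+a$;*

*c) $A$ is stably good.*

*Then a) implies b), and b) implies c). If $C$ is also a semialgebraic cone, then b) and c) are equivalent.*

This contains the closedness assertion of Theorem 1.1, even when $C$ contains lines. Indeed, let $L=\operatorname{lin}C$, and replace $C$ by $C\cap L^\perp$ and $P$ by $P+AL$. Neither $AC+P$ nor $A\operatorname{rec}C+\operatorname{rec}P$ changes, and statement b) of Theorem 1.1 becomes statement a) above.

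Statement b) of Theorem 1.2 holds also when $C$ is a polyhedron, since then $\Sigma_k(C)$ is empty. It holds when $A\operatorname{rec}C+R=\mathbb R^m$, since then no suitable $y$ exists. It holds for the map (1) as well, which belongs to none of these cases (see Theorem 3.2).

For cones that are not semialgebraic a finer condition is needed. A *singular triple* of a closed convex cone $K$ is an orthonormal triple $(x,a,u)$ such that $x\in K$, $a\in K^*$ and (2) holds. Let $\Theta(K)$ be the closure of the set of singular triples. For a polyhedral cone $R$, let $\Gamma(R)$ be the set of triples $(r,y,w)$ such that $y,w$ are orthonormal and

$$r\in G,\qquad y\in R^*\cap G^\perp,\qquad w\in G^\perp$$

for some face $G$ of $R$. The set $\Theta(K)$ is compact and $\Gamma(R)$ is closed. Neither depends on $A$.

**Theorem 1.3.** *Let $C=Q+K$, where $Q\subseteq\mathbb R^n$ is compact and convex and $K\subseteq\mathbb R^n$ is a closed convex cone. Let $P\subseteq\mathbb R^m$ be a polyhedron, and let $R=\operatorname{rec}P$. For an $m\times n$ matrix $A$ the following statements are equivalent:*

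*a) no $(x,a,u)\in\Theta(K)$ and $(r,y,w)\in\Gamma(R)$ satisfy*

$$Ax=-r,\qquad A^Ty\in\mathbb R_+a,\qquad A^Tw\in\mathbb Ra+\mathbb R_+u; \tag{3}$$

*b) for every $A'$ near $A$, either $(A')^{-1}(-R)\cap K=\{0\}$ or $A'K+R$ is polyhedral;*

*c) $A$ is stably good.*

*Moreover, the distance from $A$ to the matrices that are not good equals $\rho(A;K,R)$, where*

$$\rho(A;K,R)^2=\min\Big\{\operatorname{dist}(A^Ty,\mathbb R_+a)^2+\operatorname{dist}(A^Tw,\mathbb Ra+\mathbb R_+u)^2+\|(E-yy^T-ww^T)Ax+r\|^2\Big\}. \tag{4}$$

*The minimum is taken over $\Theta(K)\times\Gamma(R)$, and it is $+\infty$ if this set is empty.*

Thus obstructions of Pataki's type (2) decide stable closedness for every closed convex cone, with no niceness assumption. Formula (4) is an analogue, for closedness, of Renegar's distance to ill-posedness [13]. For closed convex sets that are not of the form $Q+K$ we do not obtain a characterization. For them Theorem 1.2 gives a sufficient condition and Theorem 3.1 gives necessary ones.

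The lemmas are collected in §2. In §3 we prove the two theorems and add some consequences and examples. Cone-linear programs are treated in §4.

## 2 Polyhedrality, perturbations and faces

The first lemma is a form of the characterizations of polyhedral cones due to Mirkil [11] and Klee [9]. We need it for cones not known to be closed, so we include a proof.

**Lemma 2.1.** *For a convex cone $S\subseteq\mathbb R^m$ the following statements are equivalent:*

*a) $S$ is polyhedral;*

*b) $S+\mathbb Rs$ is closed for every $s\in S$;*

*c) $(S\cap y^\perp)^*=S^*+\mathbb Ry$ for every $y\in S^*$.*

*Proof.* Statement a) implies b) and c), because duals and sums of polyhedral cones are polyhedral.

Assume b). Taking $s=0$ shows that $S$ is closed. Let $L=\operatorname{lin}S$. We prove a) by induction on $m-\dim L$, the case $S=L$ being clear.

Let $s$ be a unit vector in $S\cap L^\perp$. The cone $S+\mathbb Rs$ has a larger lineality space. It satisfies b), since $S+\mathbb Rs+\mathbb Rs'=S+\mathbb R(s+s')$ for $s'\in S$. So it is finitely generated, and $S+\mathbb Rs=S_s+\mathbb Rs$ for a finitely generated cone $S_s$ with $s\in S_s\subseteq S$. Near $s$, the polyhedral cone $S_s$ coincides with $S_s+\mathbb Rs$. Hence $S_s$ contains all points of $S$ near $s$. By compactness, finitely many cones $S_s$ cover $S\cap L^\perp$. Together with $L$ they generate $S$.

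Assume c). Then $S^*$ satisfies b), so $S^*$ and $\operatorname{cl}S=S^{**}$ are polyhedral. Dualizing c) gives $\operatorname{cl}(S\cap y^\perp)=(\operatorname{cl}S)\cap y^\perp$ for all $y\in S^*$. Every face of $\operatorname{cl}S$ has this form, so its relative interior lies in $S$. These relative interiors cover $\operatorname{cl}S$, and thus $S=\operatorname{cl}S$. $\square$

The next lemma shows that if a single direction of $K$ is cancelled by $R$, then all the cones in Lemma 2.1 b) arise from small perturbations of the matrix.

**Lemma 2.2.** *Let $K\subseteq\mathbb R^n$ and $R\subseteq\mathbb R^m$ be convex cones. Suppose that $Ax\in-R$ for some nonzero $x\in K$, and let $s\in AK+R$. Then there are matrices $A'$ arbitrarily close to $A$ such that $\operatorname{Im}(A'-A)\subseteq\mathbb Rs$ and*

$$A'K+R=AK+R+\mathbb Rs .$$

*Proof.* Put $r=-Ax$, and write $s=Az+p$ with $z\in K$, $p\in R$. For small $\varepsilon>0$ let

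$$\ell=\frac{x+\varepsilon z}{\|x+\varepsilon z\|^2},\qquad A'=A-\varepsilon s\ell^T .$$

Then $A'\to A$ and $\ell^Tx\to1$ as $\varepsilon\to0$. Also

$$A'x+\varepsilon A'z+r+\varepsilon p=0 .$$

All four terms lie in the convex cone $A'K+R$, so their negatives do too. This cone therefore contains $\pm(A'x+r)=\mp\varepsilon(\ell^Tx)s$, and hence the line $\mathbb Rs$. It follows that $A'K+R=A'K+R+\mathbb Rs=AK+R+\mathbb Rs$. $\square$

**Lemma 2.3.** *Let $x\in\mathbb R^n$ be a unit vector and let $p_1,\dots,p_l\in x^\perp$. Let $y_1,\dots,y_l\in\mathbb R^m$ be orthonormal and orthogonal to $r\in\mathbb R^m$. Put $\Pi=E-\sum_i y_iy_i^T$. Then the minimum of $\|A-A'\|^2$ over the matrices with $A'x=-r$ and $A'^Ty_i=p_i$ $(i=1,\dots,l)$ equals*

$$\sum_i\|A^Ty_i-p_i\|^2+\|\Pi Ax+r\|^2 .$$

*Proof.* For every such matrix, $\|A-A'\|^2$ is the displayed number plus $\|\Pi(A-A')(E-xx^T)\|^2$. The matrix

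$$A'=\sum_iy_ip_i^T-rx^T+\Pi A(E-xx^T)$$

satisfies the constraints and makes the additional term zero. $\square$

The rest of this section serves only the converse part of Theorem 1.2. We use the following theorem of Asplund [1].

**Theorem 2.1.** *If a point of a compact convex set in $\mathbb R^d$ lies in a face of dimension at most $k$, then it is a limit of points lying in exposed faces of dimension at most $k$.*

We need a version which also controls the exposing vectors.

**Lemma 2.4.** *Let $F$ be a face of a pointed closed convex cone $K$. Let $x\in F$ and $a\in K^*\cap F^\perp$ be nonzero. Then arbitrarily close to $(x,a)$ there are pairs $(x',a')$ with*

$$a'\in K^*,\qquad x'\in K\cap a'^\perp,\qquad \dim(K\cap a'^\perp)\le\dim F .$$

*Proof.* Let $N$ be a closed circular cone with axis $a$ and small positive angle, and let $K'=K+N^*$. There is $\kappa>0$ with $a^Tz\ge\kappa\|z\|$ on $N^*$. Since $a\in K^*$, it follows that $K'$ is closed and that $K'\cap a^\perp=K\cap a^\perp$. So $K'$ is pointed, and $F$ is a proper face of it.

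Apply Theorem 2.1 to a compact base of $K'$. We get $x_j\in K$, $z_j\in N^*$ and nonzero vectors $a_j\in(K')^*=K^*\cap N$ such that

$$x_j+z_j\to x,\qquad a_j^T(x_j+z_j)=0,\qquad \dim(K'\cap a_j^\perp)\le\dim F .$$

Then $a_j^Tx_j=0$. Also $\kappa\|z_j\|\le a^T(x_j+z_j)\to0$, so $x_j\to x$. Scaled to length $\|a\|$, the vectors $a_j\in N$ are as close to $a$ as we wish when the angle is small. $\square$

We also use these facts about semialgebraic sets (see [7]):

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- An infinite semialgebraic set contains the image of an injective semialgebraic map defined on an open interval.
- A semialgebraic surjection has a semialgebraic right inverse.
- A semialgebraic map of one variable is continuously differentiable outside a finite set.

**Lemma 2.5.** *Let $K$ be a pointed closed convex semialgebraic cone, and let $(x,a)\in\Sigma_k(K)$. Then arbitrarily close to $(x,a)$ there are pairs of unit vectors $(x',a')$ with the following properties: $a'\in K^*$; the face $F=K\cap a'^\perp$ contains $x'$ and has dimension at most $k$; and there is a vector*

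$$z\in\operatorname{cl}(K+\mathbb Rx')\cap a'^\perp,\qquad z\notin\operatorname{span}F .$$

*Proof.* Let $U$ be a small open ball around $(x,a)$. Let $\mathcal F$ be the family of faces $K\cap a'^\perp$ of dimension at most $k$ for which $a'\in K^*$ and $(x',a')\in U$ for some $x'\in K\cap a'^\perp$.

First we show that $\mathcal F$ is infinite. Take $F_j$ and $a_j$ from the definition of $\Sigma_k(K)$; here $a_j\in K^*\cap F_j^\perp$. For large $j$ there is $x_j'\in\operatorname{ri}F_j$ with $(x_j',a_j)\in U$. If $\mathcal F$ were finite, Lemma 2.4 would place $x_j'$ in a member of $\mathcal F$ of dimension at most $\dim F_j$. That member contains the face $F_j$, so it equals $F_j$. This is impossible, as the $F_j$ are distinct.

For $1\le d\le k$ consider the semialgebraic set of tuples $(v_1,\dots,v_d,a')$ such that $a'\in K^*$, all $(v_i,a')$ lie in $U$, and the $v_i$ belong to $K\cap a'^\perp$ and form a basis of its span. Map each tuple to the orthogonal projector onto this span. Every member of $\mathcal F$ comes from such a tuple, and a face of $K$ is determined by its span. So for some $d$ the image is infinite.

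By the facts listed above, there is a continuously differentiable curve of tuples $(v_1(t),\dots,v_d(t),a(t))$, defined on an open interval, along which the spans are pairwise distinct. Let $V(t)$ be the matrix with columns $v_i(t)$. Suppose that $\dot v_i(t)\in\operatorname{Im}V(t)$ for all $i$ and $t$. Then $\dot V=VM$ with $M$ continuous. For every vector $\ell$, the row $\ell^TV(t)$ then solves a linear differential equation, so it vanishes everywhere or nowhere. Thus $\operatorname{Im}V(t)$ is constant, a contradiction.

Hence $z=\dot v_i(t)\notin\operatorname{Im}V(t)$ for some $i$ and $t$. One-sided difference quotients show that $\pm z\in\operatorname{cl}(K+\mathbb Rv_i(t))$. The vector $a(t)$ is nonnegative on this cone, so $a(t)^Tz=0$. Normalizing $v_i(t)$ and $a(t)$ gives $x'$ and $a'$. $\square$

## 3 Proofs of the main theorems

If $K$ and $R$ are convex cones and $S=AK+R$, then $S^*=\{y\in R^*:A^Ty\in K^*\}$, and

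$$S\cap y^\perp=A\big(K\cap(A^Ty)^\perp\big)+(R\cap y^\perp)\qquad(y\in S^*). \tag{5}$$

The **proof of Theorem 1.2** has six steps. That a) implies b) is clear, because the vector $x$ in b) would be a nonzero element of $A^{-1}(-R)\cap\operatorname{rec}C$. Steps 1–5 show that b) implies c), and Step 6 proves the converse.

**1.** By compactness, the matrices violating b) form a closed set. So it is enough to take a matrix $A$ that is not good and show that it violates b).

We may assume that $P=R$, since adding a polytope preserves goodness. We may also assume that $R$ is pointed. Indeed, orthogonal projection onto $(\operatorname{lin}R)^\perp$ does not affect goodness, and it lowers $m$ and the dimensions of the faces of $R$ by the same amount. After a translation, $0\in C$.

Put $D=C\times R$, $B=(A,E)$ and $S=BD$. The cone $\operatorname{rec}D$ is pointed, so there is a vector $e$ with $e^Td\ge2\|d\|$ on $\operatorname{rec}D$. Then for some constant $\kappa$,

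$$e^T\xi\ge\|\xi\|-\kappa\qquad(\xi\in D). \tag{6}$$

Otherwise, normalizing an unbounded sequence would give a unit vector $d\in\operatorname{rec}D$ with $e^Td\le1$.

**2.** Since $A$ is not good, one of two cases occurs.

*Case I:* there is $b\in(\operatorname{cl}S)\setminus S$. Put $t_j=1$ for all $j$.

*Case II:* $S$ is closed and there is $b\in(\operatorname{rec}S)\setminus B\operatorname{rec}D$. Put $t_j=j$.

In both cases $t_jb\in\operatorname{cl}S$. Let $\tau_j=1$ in Case I, and let $\tau_j\ge t_j$ be arbitrary in Case II. Then

$$\zeta_j\in D,\quad \|B\zeta_j-\tau_jb\|\le1/j\qquad\text{imply}\qquad \|\zeta_j\|/\tau_j\to\infty . \tag{7}$$

Indeed, a cluster point of $\zeta_j/\tau_j$ would be mapped to $b$. It would lie in $D$ in Case I and in $\operatorname{rec}D$ in Case II.

**3.** We now construct $y$. By (6), for $\varepsilon_j>0$ the function

$$\tfrac12\|B\xi-t_jb\|^2+\varepsilon_je^T\xi$$

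attains its minimum over $D$, say at $\xi_j$. Put $\eta_j=B\xi_j-t_jb$. Since $t_jb\in\operatorname{cl}S$ and $e^T\xi\ge-\kappa$ on $D$, we can choose $\varepsilon_j$ so small that $\|\eta_j\|\le1/j$.

By first-order optimality, the linear function given by

$$c_j=B^T\eta_j+\varepsilon_je$$

attains its minimum over $D$ at $\xi_j$. As $0\in D$, we have $c_j^T\xi_j\le0$. Hence

$$\varepsilon_j(\|\xi_j\|-\kappa)\le-\eta_j^TB\xi_j\le\|\eta_j\|\,t_j(\|b\|+1).$$

By (7), $\|\xi_j\|/t_j\to\infty$. So $\eta_j\neq0$ for large $j$, and $\varepsilon_j/\|\eta_j\|\to0$. Along a subsequence, $\eta_j/\|\eta_j\|$ tends to a unit vector $y$, and

$$c_j/\|\eta_j\|\to B^Ty=(A^Ty,\,y). \tag{8}$$

**4.** Next we find faces of dimension less than $m$. Take an extreme point of the set

$$\{\xi\in D: B\xi=B\xi_j,\ c_j^T\xi=c_j^T\xi_j\},$$

and let $H$ be the face of $D$ containing it in its relative interior. All points of $H$ minimize $c_j^T\xi$ over $D$. By extremality, $B$ is one-to-one on the affine hull of $H$. Consequently $\dim H\le m$, the set $BH$ is closed, and $\operatorname{rec}(BH)=B\operatorname{rec}H\subseteq B\operatorname{rec}D$.

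Suppose that $\dim H=m$. Follow the segment from $B\xi_j$ to $t_jb$, and in Case II continue along the half-line $\{tb:t\ge t_j\}$. This path starts in $BH$. By the choice of $b$ it is not contained in $BH$, so it meets the boundary of $BH$. Such a boundary point is the image of a point in a proper face of $H$.

Whether or not $\dim H=m$, we obtain a face $H_j\subseteq H$ of $D$ with $\dim H_j\le m-1$, a point $\zeta_j\in H_j$, and a number $\tau_j$ as in Step 2, such that $\|B\zeta_j-\tau_jb\|\le1/j$.

**5.** By (7), $\|\zeta_j\|/\tau_j\to\infty$. If $B$ is one-to-one on the affine hull of a fixed face, then $\|\xi\|\le\text{const}\cdot(1+\|B\xi\|)$ on that face. So no face occurs infinitely often among the $H_j$. Passing to a subsequence, we get $H_j=F_j\times G$, where $G$ is a fixed face of $R$ and the $F_j$ are pairwise distinct proper faces of $C$ with

$$\dim F_j\le m-1-\dim G .$$

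Write $\zeta_j=(x_j,r_j)$. Since $Ax_j+r_j=O(\tau_j)$, we have $\|x_j\|/\tau_j\to\infty$. We may assume that $x_j/\|x_j\|\to x$. Then $Ax=-\lim r_j/\|x_j\|\in-G$.

Write $c_j=(c_j',c_j'')$. All points of $F_j$ minimize $c_j'$ over $C$, and $c_j''\in R^*\cap G^\perp$. By (8), $y\in R^*\cap G^\perp$.

If $A^Ty\ne0$, put $a_j=c_j'/\|c_j'\|$. These vectors tend to $a=A^Ty/\|A^Ty\|$. If $A^Ty=0$, let $a_j$ be the inner unit normal of any supporting hyperplane of $C$ containing $F_j$, and pass to a subsequence with $a_j\to a$. In both cases $(x,a)\in\Sigma_{m-1-\dim G}(C)$ and $A^Ty\in\mathbb R_+a$. Thus $A$ violates b).

**6.** Let $C=K$ be a pointed semialgebraic cone, and suppose that $G,y,x,a$ violate b). Write $r=-Ax\in G$ and $A^Ty=\alpha a$. Take $x',a',F,z$ from Lemma 2.5 with $k=m-1-\dim G$. Choose a unit vector $y'\in\operatorname{ri}(R^*\cap G^\perp)$ near $y$, and a number $\alpha'>0$ near $\alpha$. By Lemma 2.3 there is a matrix $A'$, as close to $A$ as we wish, with

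$$A'x'=-r,\qquad A'^Ty'=\alpha'a' . \tag{9}$$

The subspace $W=A'\operatorname{span}F+\operatorname{span}G$ lies in $y'^\perp$. Since $A'x'\in\operatorname{span}G$, we have

$$\dim W\le\dim F-1+\dim G\le m-2 .$$

Choose $q\in y'^\perp\setminus W$, and $\ell\in F^\perp$ with $\ell^Tz=1$. Adding a small multiple of $q\ell^T$ to $A'$ changes neither (9) nor $W$. So we may assume that $A'z\notin W$.

Let $S'=A'K+R$. By (9), $A'(K+\mathbb Rx')\subseteq S'$ and $y'^TA'z=0$. Hence $A'z\in(\operatorname{cl}S')\cap y'^\perp$. On the other hand, (5) gives $S'\cap y'^\perp=A'F+G\subseteq W$. So $S'$ is not closed. It is therefore not the recession cone of a closed convex set, and $A'$ is not good. $\square$

The **proof of Theorem 1.3** has five steps.

**1.** The set $AC+P$ is the sum of $AK+R$ and a compact convex set. So $A$ is good if $AK+R$ is closed. The converse holds because closed convex sets have closed recession cones. Define

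$$\begin{aligned}
\mathcal N&=\{A: AK+R\text{ is not closed}\},\\
\mathcal B&=\{A: A^{-1}(-R)\cap K\ne\{0\}\text{ and }AK+R\text{ is not polyhedral}\},\\
\mathcal I&=\{A:\text{(3) holds for some element of }\Theta(K)\times\Gamma(R)\}.
\end{aligned}$$

The equivalence of a), b) and c) amounts to

$$\mathcal I=\operatorname{cl}\mathcal B=\operatorname{cl}\mathcal N . \tag{10}$$

The set $\mathcal I$ is closed, since $x,a,u,y,w$ are unit vectors and $r=-Ax$.

**2.** By Theorem 1.1, $\mathcal N\subseteq\mathcal B$. Conversely, let $A\in\mathcal B$. By Lemma 2.1 there is $s\in AK+R$ such that $AK+R+\mathbb Rs$ is not closed. Lemma 2.2 then gives $A\in\operatorname{cl}\mathcal N$. Hence $\operatorname{cl}\mathcal B=\operatorname{cl}\mathcal N$.

**3.** We show that $\mathcal B\subseteq\mathcal I$. Let $A\in\mathcal B$ and $S=AK+R$. By Lemma 2.1 there are

$$y\in S^*,\qquad w\in(S\cap y^\perp)^*\setminus(S^*+\mathbb Ry).$$

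By (5), $w\in(R\cap y^\perp)^*=R^*+\mathbb Ry$. Adding a multiple of $y$, we may assume that $w\in R^*$.

Put $a=A^Ty\in K^*$ and $u=A^Tw$. By (5) again, $u\in(K\cap a^\perp)^*=\operatorname{cl}(K^*+\mathbb Ra)$. If $u$ belonged to $K^*+\mathbb Ra$, then $w+ty$ would belong to $S^*$ for large $t$. So (2) holds. In particular $a,u$ are linearly independent, and so are $y,w$.

Take a unit vector $x\in K$ with $r=-Ax\in R$. From $0\le a^Tx=-y^Tr\le0$ we get $x\in K\cap a^\perp$. Then also $0\le u^Tx=-w^Tr\le0$. Thus $x$ is orthogonal to $a$ and $u$, and $r$ lies in the face $G=R\cap y^\perp\cap w^\perp$.

Apply the Gram–Schmidt process to the ordered pairs $(a,u)$ and $(y,w)$. This preserves (2). It yields a singular triple and an element of $\Gamma(R)$ that satisfy (3).

**4.** We show that $\mathcal I\subseteq\operatorname{cl}\mathcal B$. Suppose that (3) holds, say

$$A^Ty=\alpha a,\qquad A^Tw=\beta u+\gamma a,\qquad \alpha,\beta\ge0,$$

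and let $G$ be a face associated with $(r,y,w)$. Take singular triples $(x_j,a_j,u_j)\to(x,a,u)$, and unit vectors $y_j\in\operatorname{ri}(R^*\cap G^\perp)$ with $y_j\to y$. Normalizing $w-(w^Ty_j)y_j$ gives unit vectors $w_j\in G^\perp\cap y_j^\perp$ with $w_j\to w$. By Lemma 2.3 there are matrices $A_j\to A$ such that

$$A_jx_j=-r,\qquad A_j^Ty_j=(\alpha+1/j)a_j,\qquad A_j^Tw_j=(\beta+1/j)u_j+\gamma a_j .$$

Let $S_j=A_jK+R$. Then $y_j\in S_j^*$, and (5) gives $S_j\cap y_j^\perp=A_j(K\cap a_j^\perp)+G$. The vector $w_j$ is nonnegative on this cone, because $u_j\in(K\cap a_j^\perp)^*$. But $w_j\notin S_j^*+\mathbb Ry_j$, because $u_j\notin K^*+\mathbb Ra_j$. By Lemma 2.1, $S_j$ is not polyhedral. So $A_j\in\mathcal B$, and (10) is proved.

**5.** By (10), the distance from $A$ to $\mathcal N$ equals its distance to the closed set $\mathcal I$. Fix an element of $\Theta(K)\times\Gamma(R)$. Apply Lemma 2.3 and minimize over $p_1\in\mathbb R_+a$ and $p_2\in\mathbb Ra+\mathbb R_+u$. This shows that the squared distance from $A$ to the matrices satisfying (3) is the expression in (4). The set $\mathcal I$ is the union of these sets of matrices, so (4) follows. $\square$

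We turn to two consequences. The first is a converse of Theorem 1.1 for arbitrary closed convex sets.

**Theorem 3.1.** *Let $C\subseteq\mathbb R^n$ be a closed convex set and let $P\subseteq\mathbb R^m$ be a polyhedron. Put $K=\operatorname{rec}C$ and $R=\operatorname{rec}P$.*

*a) The distance from $A$ to the matrices that are not good is at most $\rho(A;K,R)$.*

*b) If $A$ is stably good and $A^{-1}(-R)\cap K\ne\{0\}$, then $AC+P$ has a polyhedral recession cone, and all its linear images are closed.*

*Proof.* If $A'$ is good, then $A'K+R$ is closed. So a) follows from Theorem 1.3 applied to $K$.

For b), let $S=AC+P$. By Theorem 1.3 again, $\operatorname{rec}S=AK+R$ is polyhedral. Given $s\in\operatorname{rec}S$, take a good matrix $A'$ from Lemma 2.2. Since $\mathbb Rs\subseteq A'K+R$, we have

$$A'C+P=A'C+P+\mathbb Rs=S+\mathbb Rs .$$

So $S+\mathbb Rs$ is closed, and its recession cone is $\operatorname{rec}S+\mathbb Rs$.

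We finish with the idea behind the condition of [16]. Given a matrix $M$, choose $s\in\operatorname{ri}(\operatorname{Ker}M\cap\operatorname{rec}S)$. Then $\operatorname{Ker}M\cap(\operatorname{rec}S+\mathbb Rs)$ is a subspace. By Theorem 1.1, $MS=M(S+\mathbb Rs)$ is closed. $\square$

The second consequence is a counterpart, in the Euclidean topology, of the algebraic results of [8].

**Theorem 3.2.** *Let $K$ be the cone of positive semidefinite $p\times p$ matrices. Let $A$ be a linear map from the symmetric $p\times p$ matrices onto $\mathbb R^m$. There are maps $A'$ arbitrarily close to $A$ with $A'K$ not closed if and only if both of the following hold:*

*a) $\operatorname{Im}A^T$ contains a nonzero element of $K$;*

*b) $\operatorname{Ker}A$ contains a nonzero element of $K$ whose rank $q$ satisfies $q(q+1)/2\le m-1$.*

*Proof.* The cone $K$ is pointed, self-dual and semialgebraic. Its faces correspond to the subspaces of $\mathbb R^p$, and a subspace of dimension $q$ gives a face of dimension $q(q+1)/2$.

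We claim that $\Sigma_k(K)$ consists of the orthonormal pairs $(X,Z)\in K\times K$ for which $q=\operatorname{rank}X$ satisfies $q(q+1)/2\le k$. One inclusion follows from the lower semicontinuity of rank. For the other, note that $1\le q\le p-1$. So we can conjugate $X$ and $Z$ by orthogonal matrices that tend to $E$ and move $\operatorname{Im}X$ to pairwise distinct subspaces.

Now apply Theorem 1.2 with $P=\{0\}$, noting that $A^Ty\ne0$ for $y\neq0$. $\square$

For the map (1), the kernel meets $K$ only in the multiples of $\operatorname{diag}(1,1,0)$. Here $q(q+1)/2=3>m-1$. So this map is stably good, although Theorem 1.1 does not apply and the kernel misses the interior of the cone.

The next two examples show that neither assumption in the converse part of Theorem 1.2 can be dropped. In both, $m=2$ and $P=\{0\}$, and $e_i$ are the coordinate vectors.

**Example 3.1.** Let $K\subseteq\mathbb R^4$ be generated by

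$$p_\pm=(1,\pm1,0,0),\qquad p_j=(1,0,1/j,1/j^2)\quad(j\ge1),$$

and let $Ax=(x_2,x_4)$. The cone is pointed, and it is closed because $p_j\to(p_++p_-)/2$. The vector $(1/j^2,0,-2/j,1)$ exposes the ray through $p_j$. So $(e_1,e_4)\in\Sigma_1(K)$, and statement b) of Theorem 1.2 fails.

Let $A'$ be near $A$. If $A'p_+$ and $A'p_-$ are independent, the cone they generate contains all but finitely many $A'p_j$, so $A'K$ is finitely generated. Otherwise they point in opposite directions, and $A'K$ is a line, a closed half-plane or the plane. Thus $A$ is stably good.

**Example 3.2.** Let $C\subseteq\mathbb R^3$ be the product of a closed disc and $\mathbb R_+$, and let $Ax=(x_1,x_2)$. The vertical boundary half-lines show that $(e_3,e_1)\in\Sigma_1(C)$, so statement b) of Theorem 1.2 fails. But every matrix is good, since $C$ is the sum of a compact set and a ray.

## 4 Duality theorems

Let $K\subseteq\mathbb R^n$ be a closed convex cone and let $K_1\subseteq\mathbb R^m$ be a polyhedral cone. We consider the cone-linear programs

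$$\begin{array}{lll}
(P):&\inf\ c^Tx,& Ax-b\in K_1,\ x\in K,\\
(D):&\sup\ b^Ty,& c-A^Ty\in K^*,\ y\in K_1^*,
\end{array}$$

with optimal values $v_P\ge v_D$. We say that $(A,c)$ has the *Farkas property* if, for every $b\in\mathbb R^m$ and $\delta\in\mathbb R$, exactly one of the following systems is solvable:

$$Ax-b\in K_1,\quad x\in K,\quad c^Tx\le\delta; \tag{11}$$

$$\tau c-A^Ty\in K^*,\quad y\in K_1^*,\quad\tau\ge0,\quad b^Ty>\tau\delta . \tag{12}$$

The link between such alternatives and closedness is classical; see [5] and [15, §4]. Theorem 1.3 tells us exactly how robust the alternative is. Put

$$\tilde A=\begin{pmatrix}A\\c^T\end{pmatrix},\qquad \tilde R=(-K_1)\times\mathbb R_+,\qquad \tilde\rho=\rho(\tilde A;K,\tilde R).$$

**Theorem 4.1.** *The distance from $(A,c)$ to the pairs without the Farkas property equals $\tilde\rho$.*

*Proof.* Let $T=\tilde AK+\tilde R$. System (11) is solvable exactly when $(b,\delta)\in T$. System (12) says that $(-y,\tau)$ belongs to $T^*$ and has negative inner product with $(b,\delta)$. So it is solvable exactly when $(b,\delta)\notin\operatorname{cl}T$. The Farkas property is therefore equivalent to the closedness of $T$, and Theorem 1.3 applies. $\square$

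**Theorem 4.2.** *Let $(A',c')$ be at distance less than $\tilde\rho$ from $(A,c)$, and let $b\in\mathbb R^m$. Suppose that at least one of the programs $(P)$, $(D)$ with data $A',b,c'$ is feasible. Then their optimal values are equal, and $v_P$ is attained when it is finite.*

*Proof.* Suppose that (11) has no solution for these data and some $\delta$. By Theorem 4.1, (12) has a solution $(y,\tau)$. If $\tau>0$, then $y/\tau$ is feasible for $(D)$ with value greater than $\delta$. If $\tau=0$, then $(P)$ is infeasible, so $(D)$ is feasible, and it is unbounded in the direction $y$. In both cases $v_D>\delta$.

Applying this to every $\delta<v_P$ gives $v_D=v_P$. If $v_P$ were finite and not attained, the choice $\delta=v_P$ would contradict weak duality. $\square$

One question remains open: to characterize the stably good matrices when $C$ is not the sum of a compact set and a cone.

**Conclusion.** We weakened the regularity condition of the closedness theorem of [15] to a condition on low-dimensional faces. For sets containing no line it gives closedness for all nearby matrices, and for pointed semialgebraic cones it is necessary for this. For all closed convex cones, and for their sums with compact convex sets, we characterized stable closedness and computed its radius. The same formula gives the radius of validity of the Farkas theorem for the cone-linear programs of §4.
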